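# A Completeness Theorem for Self-Reference in Logical Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which principles of self-knowledge a logical inductor can follow, and which of them entail which others. A principle, or *norm*, is a closed semialgebraic constraint on a reasoner's joint credence in the answer to a question and in its own verdict on that question. It must be met asymptotically on every efficiently enumerable sequence of questions, including questions about the reasoner. We attach to each norm a map in the stable homotopy category, and prove that some norms entail another exactly when a smash product of their maps factors through its map. Moreover, every consistent, computably enumerable set of norms closed under this rule is precisely the set that some computable logical inductor can follow.

It follows that logical inductors differ in what they can know about themselves. There is a least reflective inductor, but no most reflective one. Every inductor has a characteristic, as a ring does. A set of norms can be followed without paradox if and only if a single Morava K-theory detects all of its members.

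## 1 Introduction

Suppose you hand a reasoning machine two mathematical claims. Its credences in them form a point of the unit square. You ask it to announce roughly which way that point lies from the center, and to know roughly what it will announce. It cannot always comply. You can choose claims whose truth values lie opposite to whatever direction it announces.

Now ask only for the direction up to a half-turn. There is still no way to choose an answer continuously, so one expects another paradox. We will show that there is none: some logical inductor meets this demand, however the claims refer to it. Another inductor can report the direction up to a third of a turn. No inductor can do both, even on separate questions, and some can do neither.

Garrabrant et al. (2016a) introduced logical inductors to describe good reasoning under deductive limitations. Their most surprising results concern reflection. An inductor learns its own beliefs and trusts its later ones, provided both are described with finite precision. These results show that certain principles survive self-reference, while the liar sentence shows that certain others fail. They leave open where the boundary lies. Given a proposed principle, can an inductor follow it? Can every inductor? What else can an inductor do once it follows it?

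We answer all three questions for principles relating a reasoner's credences about a question to its verdict on that question. The verdict may be an assertion, an action, or a report of its beliefs. Our main result is a sound and complete rule of inference for such principles. Among its consequences:

- The principles available to every inductor are those whose map has a right inverse, and some inductor can follow no others.
- Each inductor has a characteristic in $\{0,2,3,4,\dots\}$, and all of these values occur.
- The maximal consistent sets of principles correspond to the Morava K-theories. Each is realized by one computable inductor.

### 1.1 Related work

The framework is that of Garrabrant et al. (2016a), developed further in Garrabrant et al. (2016b). We adapt their budgeting and market-clearing arguments. Our Lemma 6.1 is a form of their affine coherence theorem.

For limits on reflection, see Löb (1955) and Montague (1963). For probabilistic ways around them, see Christiano et al. (2013) and Campbell-Moore (2015). Our goal is modeled on the completeness theorem of Solovay (1976) for provability. McGee (1992) found many incompatible maximal sets of instances of the truth schema. In forecasting, diagonal arguments appear in Oakes (1985), and continuity as a remedy appears in Kakade and Foster (2004) and Vovk, Takemura, and Shafer (2005).

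The closest topological precedents come from fixed point theory and game theory. Holsztyński (1967) studied maps that have a coincidence with every other map. Dold (1974) identified parametrized fixed point problems with stable cohomotopy classes. Mertens (1989, 1991) defined stable equilibria by homological essentiality, which behaves well on products of games. Govindan and Wilson (2008) characterized robustness under embedding in larger games by a stable form of homotopic essentiality. Lemma 2.1 below is a version of these ideas. We use the theorems of Devinatz, Hopkins, and Smith (1988), Hopkins and Smith (1998), and Mitchell (1985) as stated in Section 6.5. Our contribution is the exact correspondence between this topology and the abilities of computable self-referential reasoners.

## 2 Setup

### 2.1 Notation

Fix a consistent, computably enumerable (c.e.) theory $\Gamma\supseteq\mathsf{PA}$, with sentences $\Lambda$ over a finite alphabet and binary numerals. If a program $g$ halts on $x$, then $\Gamma$ correctly decides each sentence "$g(x)=y$". A sequence is *efficiently enumerable* (e.e.) if its $n$th term can be computed in time polynomial in $n$.

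We write $I=[0,1]$, $\Delta(A)$ for the distributions on a finite set $A$, and $\operatorname{pr}_B$ for nearest-point projection onto a compact convex set $B$. The boundary $\partial B$ is taken in the affine hull of $B$. The symbol $|\cdot|$ denotes Euclidean length.

*Semialgebraic* means definable without parameters in the real ordered field. First-order statements about such sets are decidable by Tarski's theorem, and compact semialgebraic sets can be effectively triangulated, compatibly with given semialgebraic subsets (Basu, Pollack, and Roy 2006).

### 2.2 Logical inductors

We recall the definitions of Garrabrant et al. (2016a). A *world* is a function $W:\Lambda\to\{0,1\}$. Fix a $\Gamma$-valid *deductive process*. This is a decreasing sequence $D_n$ of sets of worlds whose intersection is the set of worlds consistent with $\Gamma$, such that one can decide whether a finite truth assignment extends to a member of $D_n$. We take each $D_n$ to be closed in the product topology, as in the standard examples. We then have:

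> **(C)** One can decide whether an inequality in finitely many truth values, with real algebraic coefficients, holds throughout $D_n$. If it holds in all consistent worlds, then by compactness it holds throughout some $D_n$.

A *market* is a computable sequence $\boldsymbol P$ of price tables $P_n:\Lambda\to I\cap\mathbb Q$. A *trader* is an e.e. sequence of finite orders $t_n$. The number of shares $t_n(\phi)$ is an expression in the prices up to day $n$, built from rationals, $+$, $\times$, $\max$, and $1/\max(1,\cdot)$, with shared subexpressions. The trader's *worth* on day $n$ in a world $W\in D_n$ is
$$\sum_{m\le n}\sum_\phi t_m(\phi)\,\bigl(W(\phi)-P_m(\phi)\bigr).$$
The market is a *logical inductor* if no trader's worth, over all such pairs $(W,n)$, is bounded below and unbounded above.

### 2.3 Norms

A *question* of arity $d\ge1$ is a tuple $Q\in\Lambda^d$. Its possible answers are the elements of $\Omega=\{0,1\}^d$. Let $Q^\omega$ be the conjunction saying that the answer is $\omega$.

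**Definition 2.1** (Norm). *A **norm** consists of an arity $d$, a nonempty finite set $A$ of **verdicts**, and a compact semialgebraic set $N\subseteq\Delta(\Omega\times A)$. We write $\bot$ for an empty norm.*

**Definition 2.2** (Verdict rule). *A **verdict rule** is a program $v$ computing a total function $\mathbb N^+\times\Lambda^d\to A$. The **joint sentences** of $Q$ and $v$ on day $n$ are*
$$J(\omega,a):=Q^\omega\wedge\text{“}v(n,Q)=a\text{”}.$$
*Their vector of day-$n$ prices is written $\mu_n^Q$.*

**Definition 2.3** (Profile). *A market $\boldsymbol P$ **obeys** $N$ using $v$ if $\operatorname{dist}(\mu_n^{Q_n},N)\to0$ for every e.e. sequence of questions $(Q_n)$ of arity $d$. It **supports** $N$ if it obeys $N$ using some rule. Its **profile** $\operatorname{Prof}(\boldsymbol P)$ is the set of norms it supports.*

The rule may run the market, and the questions may mention both. The definition constrains only credences, but the actual verdicts can always be made to conform as well (Proposition 6.2).

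For example, let $d=1$ and $A=\{\text{assert},\text{abstain}\}$. A norm of self-trust might say: "give probability at most $\varepsilon$ to asserting a falsehood, and rule out abstaining when your credence exceeds $t$." A norm of choice might give positive probability only to actions that maximize expected utility.

For a vector $\mu$ indexed by $\Omega\times A$, put $\bar\mu(a)=\sum_\omega\mu(\omega,a)$. For a distribution $\mu$, let $p(\mu)\in I^d$ be its probabilities for the $d$ sentences. Each compact semialgebraic $M\subseteq\Delta(A)\times I^d$ defines a *marginal norm* $\{\mu:(\bar\mu,p(\mu))\in M\}$.

### 2.4 The class of a norm

Put $Y=\Delta(A)$ and $B=\Delta(\Omega)^A$. A *stance* $(q,\kappa)\in Y\times B$ consists of a prediction $q$ of one's verdict and, for each verdict $a$, a conditional prediction $\kappa(\cdot\mid a)$ of the answer. Write $(q\otimes\kappa)(\omega,a)=q(a)\kappa(\omega\mid a)$. The stances permitted by $N$ form the compact set
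$$R_N:=\{(q,\kappa): q\otimes\kappa\in N\}.$$

We work in the stable homotopy category of finite spectra. Its objects are formal desuspensions of finite pointed complexes, and its maps are homotopy classes of maps after sufficiently many suspensions. The sphere spectrum is $\mathbb S$.

**Definition 2.4** (Class). *Let $\pi:X\to B$ be a continuous semialgebraic map from a compact set to a convex polytope of dimension $\ell$, and let $X'=\pi^{-1}(\partial B)$. The **class** of $\pi$ is the stable map*
$$[\pi]:\Sigma^{-\ell}(X/X')\to\mathbb S$$
*induced by $X/X'\to B/\partial B\cong S^\ell$. The class $[N]$ of a norm is the class of the projection $R_N\to B$.*

Classes are considered up to isomorphism. Directly from the definition, $[\pi_1\times\pi_2]=[\pi_1]\wedge[\pi_2]$, and the identity of a cube has class $\mathrm{id}_{\mathbb S}$.

### 2.5 Clearing and duality

A *field* for $\pi:X\to B$ is a continuous map $w$ from $X$ to the Euclidean space containing $B$. Think of $w(s)$ as the demand for shares when the prices are $\pi(s)$. The field *clears* at $s$ if
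$$w(s)\cdot(b-\pi(s))\le0\quad\text{for all }b\in B.$$
Equivalently, $\operatorname{pr}_B(\pi(s)+w(s))=\pi(s)$. On a product, clearing holds factor by factor. On a simplex, it says that $\pi(s)$ is supported on the largest coordinates of $w(s)$.

**Lemma 2.1** (Clearing). *$[\pi]\ne0$ if and only if, for every $j\ge0$, every field for $\pi\times\mathrm{id}_{I^j}$ clears somewhere.*

*Proof.* Deferred to Section 6.3. □

By compactness, a field that never clears retains this property under small perturbations. It can therefore be replaced by a polynomial field with rational coefficients. By Tarski's theorem, the condition $[\pi]=0$ is then c.e.

The next lemma describes the stances that *violate* a norm.

**Lemma 2.2** (Duality). *Let $Y=\Delta(A)$, let $B$ be a polytope of positive dimension, and let $R\subseteq Y\times B$ be compact and semialgebraic, with complement $U$. One can compute a compact semialgebraic $Z\subseteq U$ such that:*

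1. *there is a continuous semialgebraic retraction $\rho:U\to Z$ that never enlarges the support of the $Y$-coordinate;*
2. *the class of $Z\to Y$ is Spanier–Whitehead dual to the map from $\mathbb S$ to the cofiber of the class of $R\to B$.*

*Proof.* Deferred to Section 6.4. □

For $R=R_N$, call this set $Z_N$, and write $[N]^\perp$ for the class of $Z_N\to Y$. A map $f:F\to\mathbb S$ factors through $[N]$ exactly when its composite into the cofiber vanishes. By duality,
$$f\text{ factors through }[N]\iff f\wedge[N]^\perp=0.\tag{1}$$

**Lemma 2.3** (Marginal norms). *The class of the marginal norm defined by $M$ is the class of $M\to I^d$. Every map from a finite spectrum to $\mathbb S$ is the class of a marginal norm.*

*Proof.* Deferred to Section 6.4. □

## 3 The completeness theorem

**Definition 3.1** (Derivability). *For a set $\mathcal N$ of norms, write $\mathcal N\vdash N$ if*
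$$[N_1]\wedge\dots\wedge[N_k]=[N]\circ g$$
*for some $N_1,\dots,N_k\in\mathcal N$ and some stable map $g$. Repetitions are allowed, and the empty product is $\mathrm{id}_{\mathbb S}$.*

In particular, $\mathcal N\vdash\bot$ means that some such product is zero.

**Theorem 3.1** (Soundness). *If $\boldsymbol P$ is a logical inductor and $\operatorname{Prof}(\boldsymbol P)\vdash N$, then $\boldsymbol P$ supports $N$. In particular, $\operatorname{Prof}(\boldsymbol P)\nvdash\bot$.*

*Proof.* Deferred to Section 6.2. □

**Theorem 3.2** (Completeness). *Let $\mathcal N$ be a c.e. set of norms with $\mathcal N\nvdash\bot$. There is a computable logical inductor $\boldsymbol P$, with finitely supported price tables, such that*
$$\operatorname{Prof}(\boldsymbol P)=\{N:\mathcal N\vdash N\}.$$

*Proof.* The construction occupies Section 5. □

Thus, for c.e. $\mathcal N$, we have $\mathcal N\vdash N$ exactly when every inductor that supports all of $\mathcal N$ also supports $N$. This relation depends on neither the theory nor the deductive process.

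## 4 Consequences

Here is the intuition behind the rule of inference.

> By choosing a self-referential question, an examiner can push a reasoner's beliefs in any direction that depends continuously on those beliefs. The reasoner needs a permitted stance at which the push comes to rest. The examiner may introduce auxiliary sentences, which suspends the problem. She may also ask several questions at once, which forms a smash product. A verdict rule can use the same devices to turn the norms that the reasoner already follows into new ones.

### 4.1 What every inductor can do

**Theorem 4.1** (Least profile). *Every logical inductor supports $N$ if and only if $[N]$ has a right inverse. Some logical inductor supports only these norms.*

*Proof.* Take $\mathcal N=\emptyset$ in Theorems 3.1 and 3.2. □

A continuous choice of a permitted $q$ for each $\kappa$ gives a right inverse. This accounts for the success of finite-precision reflection. Continuity is not necessary, however. Take $d=1$, and let $M$ be an arc running from $p=0$ to $p=1$ that doubles back in between. Its class is the identity, although it admits no continuous selection.

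On the negative side, consider the self-trust norm of Section 2.3, with $0\le\varepsilon<1-t\le1$. Take the constant field that pushes toward "false if asserted, true if not." Clearing would force $q(\text{assert})\le\varepsilon$. The credence would then be $q(\text{abstain})>t$, which the norm forbids. So the class is zero. This is a probabilistic form of the knower paradox.

We can also say exactly how well an inductor can know its own reports. Fix a rational $0<\varepsilon<1/2$ and a finite set $A\subset I^d$ of rational points. The *$L$-candidate norm* is the marginal norm saying that $q$ is supported on at most $L$ reports, each within $\varepsilon$ of $p$ in every coordinate.

**Proposition 4.2** (Introspection). *For a suitable $A$, every inductor supports the $(d+1)$-candidate norm. For every $A$, no inductor supports the $d$-candidate norm.*

*Proof.* For the first claim, let $A$ be the vertex set of a fine triangulation of $I^d$. Barycentric coordinates give a continuous selection.

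For the second, the mean report $z(q)=\sum_a q(a)a$ lies in a finite union of polytopes of dimension less than $d$. Choose $c\in(\varepsilon,1-\varepsilon)^d$ outside that union. The field $c-z(q)$ is nowhere zero. If it cleared with a positive $i$th coordinate, we would have $p_i=1$, and hence $z_i(q)\ge1-\varepsilon>c_i$, a contradiction. Negative coordinates are symmetric. So the class is zero. □

The same count governs list replicability (Dixon et al. 2023).

### 4.2 The characteristic of an inductor

We now formalize the opening example. Let $d=2$ and $z(p)=(p_1-\frac12)+i(p_2-\frac12)\in\mathbb C$. The verdicts are the compass points $A=\{1,i,-1,-i\}$. For $h\ge1$, the marginal norm $\mathrm{Comp}_h$ requires that:

- $q$ be supported within two adjacent compass points; and
- $z(p)^h$ be a nonnegative multiple of $\sum_aq(a)a$.

The verdict therefore reports the direction of $z(p)$ up to $1/h$ of a turn.

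**Theorem 4.3** (Characteristic). *For each logical inductor $\boldsymbol P$ there is a unique $\chi\in\{0,2,3,\dots\}$ such that $\boldsymbol P$ supports $\mathrm{Comp}_h$ exactly when $\chi$ divides $h$. Every such $\chi$ occurs.*

*Proof.* The allowed $q$ form a circle. One of them is permitted at each $p$ other than the center, and all are permitted at the center. So $M$ is the mapping cylinder of a degree-$h$ map from $\partial I^2$ to that circle. The class of $M\to I^2$ is represented by the map $S^1\cup_he^2\to S^2$ that collapses the circle, and its cofiber map is multiplication by $h$. Hence $f$ factors through $[\mathrm{Comp}_h]$ if and only if $hf=0$.

Consider the integers that annihilate some product of classes from $\operatorname{Prof}(\boldsymbol P)$. They form an ideal, since an integer annihilating either factor annihilates a smash product. By Theorem 3.1 the ideal is proper, and its positive members are exactly the $h$ for which $\boldsymbol P$ supports $\mathrm{Comp}_h$. Let $\chi$ be its nonnegative generator.

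For $\chi\ge2$ and $k\ge1$, the map $[\mathrm{Comp}_\chi]^{\wedge k}$ has order exactly $\chi$. Indeed, it is annihilated by $\chi$, and it pulls the generator of $H^0(\mathbb S;\mathbb Z)$ back to a generator of the top cohomology group $(\mathbb Z/\chi)^{\otimes k}=\mathbb Z/\chi$. Theorem 3.2 applied to $\{\mathrm{Comp}_\chi\}$ therefore gives characteristic $\chi$. The inductor of Theorem 4.1 has characteristic $0$. □

The same computation shows that paradoxes can be arbitrarily large. By Lemma 2.3, some norm has class $f=2[\mathrm{Comp}_{2^k}]$. Then $f^{\wedge j}=0$ exactly when $j\ge k$. No inductor supports this norm, but every derivation of $\bot$ uses it at least $k$ times.

### 4.3 The most that an inductor can do

Let $\mathcal K$ consist of the Morava K-theories: rational homology $H\mathbb Q$, and $K(p,n)$ for primes $p$ and $1\le n\le\infty$. Here $K(p,\infty)$ is homology mod $p$. Say that $K$ *detects* $f$ if $K_*f\ne0$. Let $\mathcal N_K$ be the set of norms whose classes $K$ detects.

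**Theorem 4.4** (Maximal profiles). *Each $\mathcal N_K$ is the profile of a computable logical inductor. Every inductor's profile is contained in some $\mathcal N_K$, and none of these sets contains another. Hence an arbitrary set of norms is supported by a single inductor if and only if some $K\in\mathcal K$ detects all of their classes.*

*Proof.* Deferred to Section 6.5. □

Ordinary homology does not suffice for this test. The proof produces supportable norms whose classes vanish in homology over every field.

## 5 Construction

### 5.1 Proof sketch

The market maker of Garrabrant et al. chooses prices at which the traders' combined demand clears. Ours also chooses a permitted stance for each norm and question under consideration. An *enforcer* bets that the market's predictions of the verdicts should agree with these stances, and the verdicts are chosen so that it wins. Its winnings must be bounded, so the disagreement vanishes.

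We must also defeat every rule for every underivable norm $N$. Each day, the market maker picks one candidate rule and takes a stance in $Z_N$ on one test question. A *violator* bets on that stance, and the answer is chosen so that it wins. By (1), underivability of $N$ ensures that the market can still clear. It matters that there is only one test per day, because powers of $[N]^\perp$ may vanish.

### 5.2 Three bets

The *gain* of a portfolio is its payout minus its cost. The following bounds hold in all consistent worlds, provided the sentences describe halting computations that make the stated choices. Ties are broken by a fixed order. In (B2) and (B3), $\mu$ is the price vector of a family of joint sentences. It need not be a distribution.

**(B1) Moving a bit.** A sentence has price $x$, and the target is $x^*\in I$. Buy $x^*-x$ shares, and make the sentence true exactly when $x^*>x$. The gain is at least $(x^*-x)^2$.

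**(B2) Moving a verdict.** The target is $q\in Y$. Put $c=q-\bar\mu$, buy $c(a)$ shares of each $J(\omega,a)$, and return a verdict that maximizes $c$. Whatever the answer, the payout is $\max_ac(a)\ge c\cdot q$. The cost is $c\cdot\bar\mu$. So the gain is at least $|q-\bar\mu|^2$.

**(B3) Moving an answer.** The target is $\kappa\in B$. Put $e=\bar\mu\otimes\kappa-\mu$, and buy
$$e(\omega,a)-\sum_{\omega'}\kappa(\omega'\mid a)\,e(\omega',a)$$
shares of $J(\omega,a)$. After computing the verdict $a$, choose an answer that maximizes $e(\cdot,a)$. The payout is nonnegative, and the cost is $(\mu-\bar\mu\otimes\kappa)\cdot e=-|e|^2$. So the gain is at least $|e|^2$.

We will also use the following fact:
$$\text{if the demand }\mu-\bar\mu\otimes\kappa\text{ clears at }\kappa\in B,\text{ then }\mu=\bar\mu\otimes\kappa.\tag{2}$$
For $\bar\mu(a)>0$, test the $a$th factor against the distribution $\mu(\cdot,a)/\bar\mu(a)$. For $\bar\mu(a)=0$, both sides vanish on that factor.

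### 5.3 Budgets

A winning bet may take a long time to be confirmed. The next lemma limits the amount at risk in the meantime.

**Lemma 5.1** (Patient betting). *Let $G_n$ map worlds to $[-1,1]$, let $\gamma_n\in I$, and let $n<T(n)\le\infty$. Suppose $G_n\ge\gamma_n$ on $D_{T(n)}$ whenever $T(n)$ is finite. Define*
$$\beta_n=\max\Bigl(0,\ \gamma_n-\sum_{m<n<T(m)}\beta_m\Bigr).$$

1. *For $W\in D_n$, we have $\sum_{m\le n}\beta_mG_m(W)\ge-2+\sum_{m\le n}\beta_m\gamma_m$.*
2. *If every $T(n)$ is finite and $\sum_n\beta_n\gamma_n<\infty$, then $\gamma_n\to0$.*

*Proof.* Call day $m$ *open* at $n$ if $m\le n<T(m)$. Let $O_n$ be the sum of $\beta_m$ over open days, with $O_0=0$. Then $\gamma_n\le O_n\le\max(\gamma_n,O_{n-1})\le1$. Each open day contributes at least $\beta_m\gamma_m-2\beta_m$, and each other day at least $\beta_m\gamma_m$. This proves part 1.

For part 2, fix $\varepsilon>0$ and call $m$ *small* if $\gamma_m\le\varepsilon$. The days that are not small have finite total weight, and each eventually closes. So their contribution to $O_n$ tends to zero. Let $m\le n$ be the last small day with $\beta_m>0$, if there is one. Every small day of positive weight that is open at $n$ was open at $m$, and $O_m=\gamma_m\le\varepsilon$. Hence $\gamma_n\le O_n\le\varepsilon+o(1)$. □

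Ordinary traders are budgeted as follows. Using clocked programs, enumerate all pairs consisting of a trader $t^j$ and a positive integer $L_j$. Account $j$ opens on day $j$ with constant balance
$$V^j_{j-1}=c_j:=L_j+1+\sum_{m<j}\sum_\phi|t^j_m(\phi)|.$$
On day $n\ge j$, let $G(W)$ be the gain from the order $t^j_n$. If $V^j_{n-1}$ vanishes somewhere on $D_n$, put $\alpha^j_n=0$. Otherwise put
$$\alpha^j_n=1\Big/\max\Bigl(1,\ \max_{W\in D_n}\frac{-G(W)}{V^j_{n-1}(W)}\Bigr).$$
Set $V^j_n=V^j_{n-1}+\alpha^j_nG$. Then $V^j_n\ge0$ on $D_n$. Only finitely many truth values are involved, so $\alpha_n^j$ is a computable, continuous semialgebraic function of the day-$n$ prices.

Suppose the worth of $t^j$ is always at least $-L_j$. Induction on $n$ shows that $\alpha^j_n=1$ and that, on $D_n$,
$$V^j_n\ \ge\ L_j+1+(\text{worth of }t^j\text{ on day }n)\ \ge\ 1.\tag{3}$$

### 5.4 The algorithm

Enumerate $\mathcal N$ as $N_1,N_2,\dots$, allowing repetitions. If $\mathcal N$ is empty, use an unconstrained norm, whose class is the identity. A *challenge* is a pair $(N,v)$ of an arbitrary norm and an arbitrary program. Number the challenges $\tau=1,2,\dots$, and computably schedule one per day so that each recurs infinitely often.

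By the recursion theorem, the algorithm may write sentences about the programs $v_i$ and $\mathtt{bit}$ defined below. The *test question* of arity $d$ on day $n$ is
$$Q^\circ_n=(\text{“}\mathtt{bit}(n,1)=1\text{”},\dots,\text{“}\mathtt{bit}(n,d)=1\text{”}).$$

**Unknowns.** An *item* on day $n$ is a pair $\iota=(i,Q)$, where $i\le n$ and $Q$ is a question for $N_i$ of length at most $2^n$. Let the day's challenge be $(N,v)$, with number $\tau$. Let $\Lambda_n$ be the finite set consisting of:

- the joint sentences of $Q$ and $v_i$, for each item $(i,Q)$;
- the joint sentences of $Q_n^\circ$ and $v$, with the arity and verdicts of $N$;
- all sentences mentioned in $t^1_n,\dots,t^n_n$.

The unknowns are prices $P\in I^{\Lambda_n}$, a stance $(q_\iota,\kappa_\iota)\in R_{N_i}$ for each item, and a stance $(q^\circ,\kappa^\circ)\in Z_N$. Write $\mu_\iota$ and $\mu^\circ$ for the corresponding vectors of joint prices.

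**The enforcer and the violator.** Divide each bet below by $2|\Omega|^3|A|$, using the sets $\Omega,A$ of its norm. Its gain then lies in $[-1,1]$ in every world, and its guaranteed gain from Section 5.2 lies in $I$.

For each item, take bet (B2) with target $q_\iota$, and let $\delta_\iota$ be its guaranteed gain. The enforcer's portfolio $E_n$ is the average of these bets, with weights proportional to
$$\max\bigl(0,\ \delta_\iota-\max_{\iota'}\delta_{\iota'}+1/n\bigr).$$
Let $\gamma_n$ be the same average of the $\delta_\iota$. These quantities are continuous in the unknowns, and
$$\gamma_n\ge\max_\iota\delta_\iota-1/n.\tag{4}$$
If there are no items, take $E_n=0$ and $\gamma_n=0$.

The violator's portfolio $E_n^\tau$ is bet (B3) on the test question, with target $\kappa^\circ$. Let $\gamma_n^\tau$ be its guaranteed gain. For every other challenge number, the day's portfolio and guaranteed gain are zero.

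Define weights $\beta_n$ for the enforcer, and $\beta^\tau_n$ separately for each $\tau$, by Lemma 5.1. In each case $T(m)$ is the first $n>m$ such that the day-$m$ guarantee holds throughout $D_n$, or $\infty$ if there is none. By (C), the condition $T(m)>n$ is decidable.

**Clearing.** The total demand is
$$t=\sum_{j\le n}\frac{2^{-j}}{c_j}\alpha^j_nt^j_n+\beta_nE_n+2^{-\tau}\beta_n^\tau E_n^\tau.$$
Consider the system
$$\sum_{\phi\in\Lambda_n}t(\phi)\bigl(W(\phi)-P(\phi)\bigr)<2^{-n}\quad\text{for all }W\in\{0,1\}^{\Lambda_n},\tag{5}$$
$$|\mu_\iota-\bar\mu_\iota\otimes\kappa_\iota|<1/n\quad\text{for all items }\iota,\tag{6}$$
$$|q^\circ-\operatorname{pr}_Y\bar\mu^\circ|<1/n.\tag{7}$$
Use Tarski's theorem to decide whether it has a solution. If it has none, *drop* the challenge for the day: delete its stance and (7), and set $E^\tau_n=0$ and $\gamma_n^\tau=0$.

**Lemma 5.2** (Solvability). *The system without the challenge always has a solution. If $\mathcal N\nvdash N$, so does the system with the challenge.*

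*Proof.* Project the unknowns to $(P,(\kappa_\iota)_\iota,q^\circ)$. The class of this projection is $f\wedge[N]^\perp$, where $f$ is a product of classes from $\mathcal N$. If $\mathcal N\nvdash N$, it is nonzero by (1). Without the challenge the class is $f$, which is nonzero because $\mathcal N\nvdash\bot$.

Apply Lemma 2.1 to the field with components $t$, $\mu_\iota-\bar\mu_\iota\otimes\kappa_\iota$, and, if present, $\bar\mu^\circ-q^\circ$. At a clearing point the left side of (5) is at most zero. The left side of (6) vanishes by (2), and $q^\circ=\operatorname{pr}_Y\bar\mu^\circ$. □

The inequalities are strict and continuous, so some solution has rational prices. For those prices there are real algebraic stances, since the real algebraic numbers form a real closed field. Find such a solution by search. Let $P_n$ be its price table, extended by zero.

**Verdicts and answers.** For an item $(i,Q)$, let $v_i(n,Q)$ be the verdict prescribed by (B2). On other inputs it returns a default verdict.

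The program $\mathtt{bit}(n,l)$ first runs the algorithm through day $n$. If the challenge was kept and $l\le d$, it runs $v(n,Q_n^\circ)$. If that returns a member of $A$, it outputs the $l$th bit of the answer prescribed by (B3). In the other terminating cases it outputs $0$.

The market never runs $\mathtt{bit}$ or $v$. So $\boldsymbol P$ and all the $v_i$ are total and computable.

### 5.5 Proof of Theorem 3.2

Sum (5) over the first $n$ days and apply part 1 of Lemma 5.1. For every $W\in D_n$,
$$\sum_{j\le n}\frac{2^{-j}}{c_j}V^j_n(W)+\sum_{m\le n}\beta_m\gamma_m+\sum_\tau2^{-\tau}\sum_{m\le n}\beta^\tau_m\gamma^\tau_m\le6.\tag{8}$$
Every term is nonnegative.

**The market is a logical inductor.** A trader whose worth is bounded below has an account satisfying (3). By (8), its worth is bounded above.

**Derivable norms are supported.** The enforcer's guarantees hold in all consistent worlds, so its times $T(m)$ are finite by (C). By (8) and Lemma 5.1, $\gamma_n\to0$.

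Fix $i$ and an e.e. sequence $(Q_n)$. For large $n$, the pair $\iota=(i,Q_n)$ is an item. Inequality (4) gives $q_\iota-\bar\mu_\iota\to0$, and (6) then gives $\mu_\iota-q_\iota\otimes\kappa_\iota\to0$. Since $q_\iota\otimes\kappa_\iota\in N_i$, the market obeys $N_i$ using $v_i$. By Theorem 3.1, it supports every norm derivable from $\mathcal N$.

**No other norm is supported.** Suppose $\mathcal N\nvdash N$, but $\boldsymbol P$ obeys $N$ using a rule $v$. Let $\tau$ be the number of $(N,v)$. By Lemma 5.2 this challenge is never dropped. Since $v$ is total, $\mathtt{bit}$ halts on its days, and the violator's guarantees hold in all consistent worlds. As before, $\gamma_n^\tau\to0$. So along those days,
$$\mu^\circ-\bar\mu^\circ\otimes\kappa^\circ\to0.$$
The test questions of the arity of $N$ form an e.e. sequence, so $\operatorname{dist}(\mu^\circ,N)\to0$. In particular $\operatorname{dist}(\bar\mu^\circ,Y)\to0$, and (7) gives $q^\circ-\bar\mu^\circ\to0$. Hence $\operatorname{dist}(q^\circ\otimes\kappa^\circ,N)\to0$. A limit point of these stances lies in both $Z_N$ and $R_N$, which are disjoint. This is a contradiction. □

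## 6 Remaining proofs

### 6.1 Sure gains vanish

**Lemma 6.1.** *Let $\boldsymbol P$ be a logical inductor, and let $(\psi_n)$ be an e.e. sequence of $L$-tuples of sentences with prices $u_n=P_n(\psi_n)$. Let $c:I^L\to\mathbb R^L$ and $\Phi:I^L\to\mathbb R$ be continuous. Suppose that, for all large $n$ and all consistent $W$,*
$$c(u_n)\cdot(W(\psi_n)-u_n)\ge\Phi(u_n).$$
*Then $\limsup_n\Phi(u_n)\le0$.*

*Proof.* Fix $\varepsilon>0$. Choose polynomial maps with rational coefficients such that $\|\tilde c-c\|_1\le\varepsilon$ and $\Phi-3\varepsilon\le\tilde\Phi\le\Phi-\varepsilon$ on $I^L$. The hypothesis also holds for $\tilde c$ and $\tilde\Phi$. Put $H=\max(0,\tilde\Phi)$ and
$$G_n(W)=\lambda H(u_n)\,\tilde c(u_n)\cdot(W(\psi_n)-u_n),\qquad\gamma_n=\lambda H(u_n)^2.$$
Choose the rational $\lambda>0$ so that both are bounded by $1$ in absolute value. Set both to zero on the finitely many exceptional days.

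By (C), there is a computable $T(n)>n$ with $G_n\ge\gamma_n$ on $D_{T(n)}$. Add to $T(n)$ the number of steps needed to compute it. The condition $T(m)>n$, for $m<n$, is now decidable in time polynomial in $n$. The portfolios with gains $\beta_nG_n$ from Lemma 5.1 therefore form a trader.

This trader's worth is at least $-2+\sum_{m\le n}\beta_m\gamma_m$. The logical induction criterion makes that series finite, so $\gamma_n\to0$. Thus $\limsup_n\Phi(u_n)\le3\varepsilon$. □

**Proposition 6.2** (Conforming verdicts). *If an inductor supports $N$, it obeys $N$ using a rule with the following property. Along every e.e. sequence of questions, there are $\nu_n\in N$ with $\nu_n-\mu_n^{Q_n}\to0$ such that $\nu_n$ gives positive probability to the verdict actually returned.*

*Proof.* Suppose the inductor obeys $N$ using $v$. Given $n$ and $Q$, compute a nearest point $\nu\in N$ to the joint prices $\mu$ for $v$. Let $v'$ copy the verdict of $v$ if $\nu$ gives it positive probability. Otherwise let $v'$ return the first verdict to which $\nu$ does give positive probability.

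Fix an e.e. sequence and $\varepsilon>0$. Let $\theta_a$ say that $v$ returns $a$ and $v'$ does not. For large $n$, the truth of $\theta_a$ implies $\bar\mu(a)\le\varepsilon$. Sell one share of $\theta_a$ and buy $\lambda$ shares of $J(\omega,a)$ for each $\omega$. Here $\lambda\in I$ is continuous in $\bar\mu(a)$, equals $1$ up to $\varepsilon$, and equals $0$ from $2\varepsilon$ on. The gain is at least $P_n(\theta_a)-2\varepsilon$. By Lemma 6.1, $P_n(\theta_a)\to0$.

In consistent worlds, corresponding joint sentences for $v$ and $v'$ differ in truth value by at most $\sum_aW(\theta_a)$. Lemma 6.1, with constant $c$, transfers these two linear inequalities asymptotically to prices. So the two joint price vectors have difference tending to zero. □

### 6.2 Soundness

*Proof of Theorem 3.1.* Suppose $\boldsymbol P$ obeys $N_i$ using $v_i$ for $i\le k$, and that $[N_1]\wedge\dots\wedge[N_k]$ factors through $[N]$. Let $Y_i,B_i$ be the polytopes of $N_i$, and $Y,B$ those of $N$.

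**A field that enforces $N$.** By (1) and Lemma 2.1, there is a $j$ with the following property. Put
$$X=\prod_iR_{N_i}\times I^j,\qquad C=\prod_iB_i\times I^j.$$
Then the projection $X\times Z_N\to C\times Y$ has a rational polynomial field $w$ that never clears.

For $s\in\prod_i(Y_i\times B_i)\times I^j$ and $z\in Y\times B$, define
$$\hat w(s,z)=\begin{cases}\min\bigl(1,\operatorname{dist}(z,R_N)\bigr)\,w(s,\rho(z))&z\notin R_N,\\0&z\in R_N.\end{cases}$$
This function is continuous and semialgebraic. Regard it as a field for $X\times(Y\times B)\to C\times Y$. We claim that
$$\text{if }s\in X\text{ and }\hat w\text{ clears at }(s,z),\text{ then }z\in R_N.\tag{9}$$
Otherwise the vector $w(s,\rho(z))$ clears at $(s,z)$. Since $\rho$ does not enlarge the support of the $Y$-coordinate, it also clears at $(s,\rho(z))$. This contradicts the choice of $w$.

**Definition of the verdict rule.** By the recursion theorem, we define a program that on input $(n,Q)$ returns a verdict $v(n,Q)$ and finitely many auxiliary bits. It first writes down the sentences saying that each of its bits is $1$. These sentences are arranged as:

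- questions $Q^1,\dots,Q^k$ for $N_1,\dots,N_k$;
- one sentence for each coordinate of $C$, with day-$n$ price vector $x$;
- one sentence for each coordinate of $B$, with day-$n$ price vector $y$.

Let $\mu^i$ be the joint prices of $Q^i$ and $v_i$, and let $\mu$ be the joint prices of $Q$ and $v$. The program computes $u=(\mu^1,\dots,\mu^k,x,y,\mu)$ and the verdicts $v_i(n,Q^i)$. From $u$ it forms
$$(\kappa^1,\dots,\kappa^k,r)=\operatorname{pr}_Cx,\qquad\kappa=\operatorname{pr}_By,\qquad q^i=\operatorname{pr}_{Y_i}\bar\mu^i,\qquad q=\operatorname{pr}_Y\bar\mu.$$
Put $s=((q^i,\kappa^i)_i,r)$, $z=(q,\kappa)$, and $(w_C,w_Y)=\hat w(s,z)$. Define the targets
$$x^*=\operatorname{pr}_C(\operatorname{pr}_Cx+w_C),\qquad q^*=\operatorname{pr}_Y(q+w_Y),\qquad y^*=\operatorname{pr}_B(\kappa+\mu-\bar\mu\otimes\kappa).$$

The program sets the coordinate bits by (B1), with targets $x^*$ and $y^*$. It chooses its verdict by (B2), with target $q^*$. It chooses the answer to each $Q^i$ by (B3), with target $\kappa^i$. All comparisons are decidable, and $\boldsymbol P$ and the $v_i$ are total. So the program is total.

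**Analysis.** Fix an e.e. sequence $(Q_n)$. All the sentences above are then e.e. The combined bets have coefficients continuous in $u$, and in every consistent world they gain at least
$$\Phi(u)=|x^*-x|^2+|y^*-y|^2+|q^*-\bar\mu|^2+\sum_i|\bar\mu^i\otimes\kappa^i-\mu^i|^2.$$
By Lemma 6.1, every limit point $u$ of the price vectors has $\Phi(u)=0$. It also has $\mu^i\in N_i$, because $\boldsymbol P$ obeys $N_i$. At such a point:

- $q^i=\bar\mu^i$ and $q^i\otimes\kappa^i=\mu^i\in N_i$, so $s\in X$.
- $x=x^*\in C$ and $\bar\mu=q^*\in Y$. So $q=\bar\mu$, and $\hat w$ clears at $(s,z)$. By (9), $q\otimes\kappa\in N$.
- $y=y^*\in B$, so $\kappa=y$. By (2), $\mu=\bar\mu\otimes\kappa$.

Hence $\mu\in N$ at every limit point, and $\boldsymbol P$ obeys $N$ using $v$. Limit points exist, so $N$ cannot be empty. □

### 6.3 Clearing

*Proof of Lemma 2.1.* For a compact convex target $B$, every field clears somewhere if and only if every continuous $g:X\to B$ agrees with $\pi$ somewhere. To pass between these statements, use $w=g-\pi$ and $g=\operatorname{pr}_B(\pi+w)$. The second statement is invariant under homeomorphisms of the target. In each direction below, we absorb $I^j$ into $X$ and $B$, and then take $B$ to be the unit ball in $\mathbb R^\ell$.

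Suppose $g$ never agrees with $\pi$. Let $r(s)$ be the point at which the ray from $g(s)$ through $\pi(s)$ leaves the ball. Then $r:X\to\partial B$ is continuous and equals $\pi$ on $X'$. The straight homotopy from $\pi$ to $r$ gives a null-homotopy of $X/X'\to B/\partial B$. Thus $[\pi]=0$.

Conversely, suppose $[\pi]=0$. Multiplying by $I^j$ suspends the quotient map $j$ times, so we may assume that this map is null-homotopic. We construct a field for $\pi\times\mathrm{id}_I$ that never clears.

Let $e=(0,1)\in S^\ell\subset\mathbb R^\ell\times\mathbb R$. For $b\in B$, let $O_b$ be the rotation that turns $e$ toward $(b,0)$ through $|b|$ right angles and fixes the orthogonal complement of their span. It depends continuously on $b$. The map $b\mapsto O_b^2e$ identifies $B/\partial B$ with $S^\ell$, with base point $-e$. So there is a homotopy $H_t:X\to S^\ell$ with
$$H_0(s)=O_{\pi(s)}^2e,\qquad H_1=-e,\qquad H_t|_{X'}=-e.$$
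Write $O_{\pi(s)}^{-1}H_t(s)=(\xi,\eta)\in\mathbb R^\ell\times\mathbb R$. Then $\eta\ge0$ at $t=0$, $\eta\le0$ at $t=1$, and $\xi=\pi(s)$ for $s\in X'$.

Take the field $(-\xi,\eta)$. It does not clear over $\partial B$, where $-\xi$ points strictly inward. Over the interior, clearing requires $\xi=0$, so $\eta=\pm1$. But $\eta=1$ clears only at $t=1$, and $\eta=-1$ only at $t=0$. Both are excluded. □

### 6.4 Duality and marginal norms

*Proof of Lemma 2.2.* Triangulate $Y\times B$ compatibly with $R$ and with the product of each face of $Y$ with $B$. Subdivide barycentrically, so that a simplex lies in $R$ whenever its vertices do. Let $Z$ be the union of the simplices disjoint from $R$.

For a point of $U$, delete its barycentric coordinates at vertices of $R$ and renormalize. This defines a deformation retraction $\rho$ that moves each point within its closed simplex, which proves part 1. Let $U'$ and $Z'$ be the parts of $U$ and $Z$ over $\partial Y$. Then $\rho$ is a homotopy equivalence of pairs $(U,U')\to(Z,Z')$.

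For part 2, let $\ell=\dim B$ and $n=\dim(Y\times B)$. Regard $Y\times B$ as a subset of $S^n$, and put
$$K_0=Y\times\partial B\simeq S^{\ell-1},\qquad K_1=K_0\cup R.$$
In the cofiber sequence
$$K_1/K_0\to\Sigma K_0\to\Sigma K_1,$$
the first map factors through the equivalence $(Y\times B)/K_0\to\Sigma K_0$. It therefore represents the class of $R\to B$. So the inclusion $K_0\to K_1$ represents the cofiber map of that class, up to suspension.

Spanier–Whitehead duality says that an inclusion of nonempty proper compact neighborhood retracts of $S^n$ is $(n-1)$-dual to the reverse inclusion of their complements (Spanier and Whitehead 1955; Dold and Puppe 1980). It remains to identify $S^n\setminus K_1\to S^n\setminus K_0$.

For $i=0,1$, put $V_i=(Y\times B)\setminus K_i$ and $V_i'=V_i\cap\partial(Y\times B)$. The space $S^n\setminus K_i$ is the union of $V_i$ and $(S^n\setminus(Y\times B))\cup V_i'$, glued along their collared common boundary $V_i'$. The second piece is a manifold whose interior is an open ball, so it is contractible. Thus $S^n\setminus K_i$ is equivalent to the mapping cone of $V_i'\to V_i$, compatibly with inclusion.

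Projection gives $(V_0,V_0')\simeq(Y,\partial Y)$. The spaces $V_1,V_1'$ are obtained from the manifolds $U,U'$ by deleting closed parts of their boundaries, which does not change their homotopy types. Hence $(V_1,V_1')\simeq(U,U')\simeq(Z,Z')$ over $(Y,\partial Y)$. The inclusion of complements therefore represents $Z/Z'\to Y/\partial Y$. □

*Proof of Lemma 2.3.* Let $N$ be defined by $M$. The map $(q,\kappa)\mapsto(q,p(q\otimes\kappa))$ sends the complement of $R_N$ to the complement of $M$, and its fibers are convex. It has a continuous section: let every $\kappa(\cdot\mid a)$ be the product distribution with marginals $p$. Straight-line homotopy makes it a homotopy equivalence over $Y$. By the preceding proof the two dual classes are isomorphic, and hence so are the original classes.

Now let $f:F\to\mathbb S$. For large $d$, represent $\Sigma^{d-1}f$ by a simplicial map $g:T\to\partial I^d$, where $T$ is a finite complex and the target has rational vertices. Let $A$ consist of the vertices of $T$ and one apex. Put $z_a=g(a)$ at the vertices, and send the apex to the center of the cube. Let $M$ be the graph of $q\mapsto\sum_aq(a)z_a$ on the cone over $T$ in $\Delta(A)$. The preimage of $\partial I^d$ is $T$, and the induced quotient map is the suspension of $g$. Its class is $f$. □

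### 6.5 Maximal profiles

Each $K\in\mathcal K$ has a graded field of coefficients and a Künneth isomorphism. So $K$ detects $f\wedge g$ exactly when it detects both factors, and it detects a map of finite spectra exactly when it detects its dual. We use two published results.

> **Nilpotence** (Hopkins and Smith 1998, Theorem 3). A map from a finite spectrum to a $p$-local spectrum has a null smash power if and only if it vanishes in rational homology and in $K(p,n)$ for all $1\le n\le\infty$.
>
> **Periodicity** (Mitchell 1985; Hopkins and Smith 1998, Theorem 9). For each prime $p$ and $1\le n<\infty$, there is a finite $p$-torsion spectrum $V$ such that $K_*V\ne0$ exactly for $K=K(p,n')$ with $n\le n'\le\infty$. There is also a map $\Sigma^eV\to V$ detected by $K(p,n)$ and by no other member of $\mathcal K$.

Nilpotence implies that a map $f:F\to\mathbb S$ of finite spectra detected by no $K$ has a null smash power. Indeed, $f$ vanishes rationally and so has finite order. Some power of $f$ vanishes locally at each of the finitely many primes dividing that order, and that power is zero.

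*Proof of Theorem 4.4.* **Incomparability.** Taking adjoints in the periodicity theorem gives a map $f_{p,n}$ to $\mathbb S$ detected only by $K(p,n)$. The adjoint of $\mathrm{id}_V$, for $n$ large, is detected by $K(p,\infty)$ but not by any one prescribed other theory. The degree-$p$ map of $\mathbb S$ is detected by $H\mathbb Q$ and by no $K(p,n)$. By Lemma 2.3, all these maps are classes of norms.

**Realization.** By the Künneth isomorphism, $\mathcal N_K$ is closed under $\vdash$, and it omits $\bot$. By Theorem 3.2 it suffices to show that it is c.e. For ordinary homology, membership can be decided from a triangulation.

Let $K=K(p,n)$ with $n$ finite. By the cofiber exact sequence and Lemma 2.2, $K$ detects $[N]$ exactly when it does not detect $[N]^\perp$. By nilpotence, this holds exactly when some smash power of $[N]^\perp\wedge f_{p,n}$ vanishes. Fix a norm with class $f_{p,n}$. The last condition is then c.e. by the remark after Lemma 2.1.

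**Containment.** List the profile of an inductor as $N_1,N_2,\dots$. By Theorem 3.1, no power of $[N_1]\wedge\dots\wedge[N_j]$ vanishes. So some $K_j$ detects each of the first $j$ classes. After passing to a subsequence, one of three cases holds.

- The $K_j$ are constant. Then that theory detects every $[N_i]$.
- $K_j=K(p,n_j)$ with $p$ fixed and finite $n_j\to\infty$. For a fixed map of finite spectra, the period $2p^{n_j}-2$ eventually exceeds the range of cell dimensions. The Atiyah–Hirzebruch spectral sequence then identifies detection by $K(p,n_j)$ with detection by homology mod $p$. So $K(p,\infty)$ detects every $[N_i]$.
- The primes of the $K_j$ tend to infinity. A map of finite order can be detected only at primes dividing that order. So every $[N_i]$ has infinite order and is detected by $H\mathbb Q$. □

## 7 Discussion

The logical induction criterion guarantees a definite amount of self-knowledge, which Theorem 4.1 identifies. More is available, but obtaining it requires choices that exclude one another. Two principles can each be free of paradox and still be incompatible when applied to separate questions.

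These limits are not removed by giving the verdict rule more computing power. It may be any total program, including one that consults a far later day of the market or a reasoner with stronger axioms. The theorems therefore also describe what an inductor can believe about a successor's verdicts on arbitrary questions, which bears on the problem posed by Fallenstein and Soares (2015). Nor do the limits depend on the fine details of the criterion. The proof of Theorem 3.1 applies to any computable market that satisfies the conclusion of Lemma 6.1.

Our norms concern one question and one verdict at a time. We have not classified principles that tie together the verdicts on all overlapping questions, or principles about limiting beliefs. The guarantees are asymptotic, and the construction makes no attempt at efficiency. Finally, we have shown that entailment from finitely many norms is computably enumerable, but not that it is decidable. By the completeness theorem, that is now a question about finite complexes.
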